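\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\ta}{\hat\tau_{\mathrm{DiD}}}
\newcommand{\tb}{\hat\tau_{\mathrm{DiD}}^{X}}
\newcommand{\tc}{\hat\tau_{\mathrm{DiD}}^{X,Y}}

\title{A Short Proof of the Variance Formulas for\\
Matching Prior to Difference-in-Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
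\maketitle

\begin{abstract}
Empirical studies often match treated units to controls before computing a
Difference-in-Differences (DiD) estimate. Ge and Ham determined how this choice
affects precision in a linear model with latent confounders. Their main theorem
gives the variance of DiD without matching, after matching on covariates, and
after matching on covariates and pre-treatment outcomes. Its proof combines a
martingale limit theorem for matching estimators, a separate covariance
expansion for each estimator, and a block matrix inversion. We prove all three
formulas together, in every dimension and for any number of pre-treatment
periods, in about a page. The idea is to remove the matched variables from the
outcome before computing any variance. What remains is a weighted sum of
conditionally independent residuals, to which Lyapunov's theorem applies. No
result on matching is used. The same argument identifies exactly how accurate
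the matches must be, recovers the bias formulas, and shows in the general model
that adding pre-treatment outcomes to the match never increases the asymptotic
variance.
\end{abstract}

\section{Introduction}
\noindent A Difference-in-Differences (DiD) analysis is only as credible as its
comparison group. When treated and control units look different, a common
response is to match them first, a strategy that goes back to
\citet{heckman1997}. The analyst then has three options: keep every control,
match on observed covariates, or match on pre-treatment outcomes as well.

\citet{ham2024} compare the biases of these options in a Gaussian linear model
in which parallel trends may fail. \citet{ge2025}, henceforth GH, drop normality
and derive the three variances. This is their main result (their Theorem~4.1,
with Theorem~3.1 as its univariate case). It quantifies how matching trades a
smaller sample for less variable comparisons.

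The proof in GH, the only one we know of, takes the limiting distribution of the
matched estimators from the martingale theory of \citet{abadie2012}. It then
expands each estimator into variances and covariances of group means. With one
pre-treatment period there are ten such terms for each of the first two
estimators and three for the last, and much of what is computed later cancels.
The multivariate case also requires the block inverse of the joint covariance
matrix of the covariates and pre-treatment outcomes. More recent limit theory
covers matched DiD with staggered adoption, mainly with replacement
\citep{liu2026}, and optimal pair matching on at most three bounded continuous
covariates \citep{jin2026}. Those results are nonparametric and express the
variance through conditional moments, which would still have to be evaluated in
the latent variable model.

\subsection{Our Contributions}
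\noindent Our first contribution is a short, self-contained proof of the general
theorem. Each estimator is a difference of two averages of one scalar outcome.
We split that outcome into a linear function of the matched variables, which
matching cancels, and a residual. Only the variance of the residual has to be
computed, and in the hardest case this takes one line. Covariances between group
means never appear, nor does a block inverse or a martingale. From probability
theory we need only the strong law of large numbers, Lyapunov's central limit
theorem and the continuity theorem for characteristic functions.

Our second contribution is what the argument gives at no further cost. GH assume
``close-to-perfect'' matching and leave its technical conditions implicit. The
condition we use is necessary as well as sufficient, so we cover every matching
procedure for which their conclusion holds. We also obtain an exact
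finite-sample variance identity and their bias formulas, and we extend their
univariate comparison of the two matched estimators to the general model.

The ingredients are classical. Splitting a matched difference into covariate
imbalance and residual noise goes back at least to \citet{rubin1973}. Removing
regressors in two stages is the device of \citet{frisch1933}, and
Equation~\eqref{eq:update} below is the covariance update of \citet{kalman1960}.
GH themselves residualize on the covariates when they estimate the variances
(their Section~5), though not when they derive them. Conditioning on covariates
and treatments before applying a central limit theorem is standard for matched
designs \citep{bai2022,guo2023,jin2026}. What we add is the observation that,
used in this order, these tools make the calculations in GH unnecessary.

Section~\ref{sec:framework} sets up the model. Section~\ref{sec:uni} explains
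the idea with scalar variables, Section~\ref{sec:general} states the general
results, and Section~\ref{sec:discussion} discusses their scope.
Appendix~\ref{app:main} contains the whole proof of the main theorem, and
Appendix~\ref{app:rest} derives the additional results.

\section{Framework}\label{sec:framework}
\noindent Units $i=1,\dots,n$ are observed in pre-treatment periods
$t=0,\dots,T-1$ and in one post-treatment period $T\ge1$. There are $n_1$
treated units ($Z_i=1$) and $n_0$ controls ($Z_i=0$). We omit the index $i$ for
a generic unit, and write $\E_z$ and $\Var_z$ for moments given $Z=z$.

\subsection{The Linear Structural Equation Model}
\noindent With observed covariates $X\in\mathbf R^d$ and latent variables
$\theta\in\mathbf R^q$, the observed outcomes are
\begin{equation}\label{eq:model}
Y_t=\beta_{0,t}+\beta_{\theta,t}^\top\theta+\beta_{x,t}^\top X+\epsilon_t
+\tau Z\,\mathbf 1(t=T).
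\end{equation}
As in the variance results of GH (see their footnote~1), the treatment effect
$\tau$ is not random. Let $Y^\pre$ and $\epsilon^\pre$ be the vectors of the $T$
pre-treatment outcomes and errors, and let $\bar Y$ and $\bar\epsilon$ be the
averages of their entries. The changes in slopes are
\[
\Delta_\theta=\beta_{\theta,T}-\frac1T\sum_{t<T}\beta_{\theta,t},\qquad
\Delta_X=\beta_{x,T}-\frac1T\sum_{t<T}\beta_{x,t}.
\]

\begin{assumption}[\textbf{Sampling}]\label{as:sampling}
The units are the first $n$ terms of an i.i.d.\ sequence, and
$p=\mathbb P(Z=1)\in(0,1/2]$.
\end{assumption}

\noindent Like GH, we consider samples in which pair matching is feasible. Thus
distributional statements about the estimators are conditional on
$A_n=\{1\le n_1\le n_0\}$. The probability of $A_n$ tends to $1$ if $p<1/2$, and
to $1/2$ if $p=1/2$.

\begin{assumption}[\textbf{Errors}]\label{as:errors}
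The errors $\epsilon_0,\dots,\epsilon_T$ and the vector $(\theta,X,Z)$ are
mutually independent. Each error has mean zero, variance $\sigma_E^2>0$ and a
finite fourth moment.
\end{assumption}

\begin{assumption}[\textbf{Covariates and Latent Variables}]\label{as:cov}
The vector $(\theta,X)$ has finite fourth moments. Its covariance matrix is the
same in both groups, with blocks $\Sigma_{\theta\theta}$,
$\Sigma_{\theta X}=\Sigma_{X\theta}^\top$ and $\Sigma_{XX}\succ0$.
\end{assumption}

\begin{assumption}[\textbf{Conditional Moments}]\label{as:linear}
For $W=X$ and for $W=(X,Y^\pre)$, the mean $\E_z[\theta\mid W]$ is affine in $W$
for $z=0,1$, and $\Var_0(\theta\mid W)$ is constant.
\end{assumption}

\noindent The first three assumptions come from Assumptions~2.1--2.4 of
GH.\footnote{GH list the independence relations for the errors one pair at a
time, but use them jointly when they compute conditional moments. The joint
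reading is needed. Take $T=1$, $p<1/2$ and all $\beta$'s zero. Let
$\theta,X,\epsilon_0$ be independent uniform signs, independent of $Z$, and let
$\epsilon_1=X\epsilon_0$. The pairwise relations hold, yet matching on $(X,Y_0)$
is eventually exact and returns $\tau$ with no error.}
Assumption~\ref{as:linear} is the standing condition in their Remark~3.2, whose
vector form they impose in their Appendix~C.1. They also specify the
coefficients of these conditional moments, which we do not need. No normality is
assumed, and the variables may be discrete or unbounded.

\subsection{The DiD and Matching DiD Estimators}
\noindent Each estimator compares the average of a scalar outcome $D$ over the
treated units with its average over a set $S$ of $m$ controls:
\begin{equation}\label{eq:estimator}
\hat\tau=\sum_{i=1}^n c_iD_i,\qquad
c_i=\frac{Z_i}{n_1}-\frac{\mathbf 1(i\in S)}{m}.
\end{equation}
The three cases differ in $D$ and in the matched variables $W$.
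\begin{center}
\begin{tabular}{clllll}
\toprule
Case & Estimator & $D$ & $W$ & $S$ & $m$\\
\midrule
(a) & $\ta$ & $Y_T-\bar Y$ & $0$ (no matching) & all controls & $n_0$\\[2pt]
(b) & $\tb$ & $Y_T-\bar Y$ & $X$ & matched controls & $n_1$\\[2pt]
(c) & $\tc$ & $Y_T$ & $(X,Y^\pre)$ & matched controls & $n_1$\\
\bottomrule
\end{tabular}
\end{center}
Let $\mu_0(w)=\E_0[D\mid W=w]$, which is an affine function under our
assumptions. The limiting expected value at which GH center each estimator is
$\tau^*=\E_1[D-\mu_0(W)]$.

\begin{definition}[\textbf{Close-to-Perfect Matching}]\label{def:match}
A matching on $W$ assigns a distinct control $j(i)$ to each treated unit $i$,
using only $(W_k,Z_k)_{k\le n}$ and, possibly, randomness independent of the
data. It is close-to-perfect if $\sqrt{n_1}\,G_n\xrightarrow{p}0$, where
\[
G_n=\sum_{i=1}^n c_i\,\mu_0(W_i)
=\frac1{n_1}\sum_{i:Z_i=1}\bigl\{\mu_0(W_i)-\mu_0(W_{j(i)})\bigr\}.
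\]
In case (a) we set $G_n=0$.
\end{definition}

\noindent The term $G_n$ is the conditional bias that GH discard by appeal to
the conditions of \citet{abadie2012}. Since $\mu_0$ is affine, it is enough that
the average distance within pairs be $o_p(n_1^{-1/2})$, as in
\citet{abadie2022}. Proposition~\ref{prop:sharp} shows that no weaker definition
is possible.

Variances are asymptotic, in the sense of Lemmas~2.1 and~B.1 of GH. That is, for
a function $s_n$ of $(n_1,n_0)$, the statement $\Var(\hat\tau)=s_n^2$ means
\begin{equation}\label{eq:meaning}
(\hat\tau-\tau^*)/s_n\xrightarrow{d}\mathcal N(0,1)\qquad\text{as }n\to\infty.
\end{equation}

\section{Variance in the Univariate Case}\label{sec:uni}
\noindent To see where the formulas come from, take $T=d=q=1$. Let
$\sigma_\theta^2$, $\sigma_x^2$ and $\rho$ be the within-group variances and
correlation of $\theta$ and $X$. A difference of two averages of uncorrelated
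terms, each with variance $v$, has variance $(1/n_1+1/m)v$. The only question is
which terms are being averaged.

Without matching they are the changes
$\Delta_\theta\theta+\Delta_XX+\epsilon_1-\epsilon_0$, so
\[
v=2\sigma_E^2+\Delta_\theta^2\sigma_\theta^2+\Delta_X^2\sigma_x^2
+2\Delta_\theta\Delta_X\rho\sigma_\theta\sigma_x .
\]
Matching on $X$ cancels every linear function of $X$. We may therefore drop
$\Delta_XX$ and replace $\theta$ by its residual $\tilde\theta$ from a regression
on $X$, which leaves
\[
v=2\sigma_E^2+\Delta_\theta^2\tilde\sigma^2,\qquad
\tilde\sigma^2=(1-\rho^2)\sigma_\theta^2 .
\]
Matching also on $Y_0$ cancels, in addition, every multiple of
$\beta_{\theta,0}\tilde\theta+\epsilon_0$. A regression on this variable removes
a fraction $r$ of the variance of $\tilde\theta$, called the reliability. The
outcome is now $Y_1$ alone, so
\[
v=\sigma_E^2+\beta_{\theta,1}^2(1-r)\tilde\sigma^2,\qquad
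r=\frac{\beta_{\theta,0}^2\tilde\sigma^2}
{\beta_{\theta,0}^2\tilde\sigma^2+\sigma_E^2}.
\]
These are the expressions in Theorem~3.1 of GH. This section is only motivation:
the general proof does not rely on it, and it verifies that selecting the
controls does not disturb the residuals.

\section{Full Results in General Settings}\label{sec:general}
\noindent Let $B$ be the $T\times q$ matrix with rows
$\beta_{\theta,0}^\top,\dots,\beta_{\theta,T-1}^\top$, and define
\[
\tilde\Sigma=\Sigma_{\theta\theta}
-\Sigma_{\theta X}\Sigma_{XX}^{-1}\Sigma_{X\theta},\qquad
\Omega=B\tilde\Sigma B^\top+\sigma_E^2I_T\succ0,\qquad
K=\tilde\Sigma B^\top\Omega^{-1}.
\]
The reliability matrix of GH is $\mathbf r_{\theta|x}=KB$.

\subsection{Variance Results}

\begin{theorem}[\textbf{Variance of the Three Estimators; GH, Theorem 4.1}]
\label{thm:main}
Suppose that Equation~\eqref{eq:model} and
Assumptions~\ref{as:sampling}--\ref{as:linear} hold, and that the matchings are
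close-to-perfect. Then, in the sense of~\eqref{eq:meaning},
\begin{align*}
\Var(\ta)&=\Bigl(\frac1{n_1}+\frac1{n_0}\Bigr)
\Bigl\{\frac{T+1}{T}\sigma_E^2
+\Delta_\theta^\top\Sigma_{\theta\theta}\Delta_\theta
+\Delta_X^\top\Sigma_{XX}\Delta_X
+2\Delta_\theta^\top\Sigma_{\theta X}\Delta_X\Bigr\},\\
\Var(\tb)&=\frac2{n_1}\Bigl\{\frac{T+1}{T}\sigma_E^2
+\Delta_\theta^\top\tilde\Sigma\Delta_\theta\Bigr\},\\
\Var(\tc)&=\frac2{n_1}\Bigl\{\sigma_E^2
+\beta_{\theta,T}^\top(I_q-\mathbf r_{\theta|x})\tilde\Sigma\,
\beta_{\theta,T}\Bigr\}.
\end{align*}
\end{theorem}

\noindent See Appendix~\ref{app:main} for the proof. In each case we write $v$
for the expression in braces and $s_n^2=(1/n_1+1/m)v$ for the whole right-hand
side. The next result says what happens when nothing is assumed about the
quality of the matches.

\begin{proposition}[\textbf{Exact Role of Match Quality}]\label{prop:sharp}
Under Equation~\eqref{eq:model} and
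Assumptions~\ref{as:sampling}--\ref{as:linear}, consider any matching on $W$.
Then~\eqref{eq:meaning} holds if and only if the matching is close-to-perfect.
Moreover, on $A_n$ the ordinary finite-sample conditional variance is
\[
\Var(\hat\tau\mid Z_1,\dots,Z_n)=s_n^2+\Var(G_n\mid Z_1,\dots,Z_n).
\]
\end{proposition}

\noindent Appendix~\ref{app:rest} has the proof. The equivalence parallels
Proposition~1 of \citet{guo2023} on the validity of paired randomization tests.
The identity shows that the formulas need no remainder term when $G_n=0$, and
that otherwise they are lower bounds on the conditional variance.

\subsection{Revisiting the Bias and the Benefit of Pre-Treatment Outcomes}
\noindent The residuals that give the variances also give the other comparisons
in GH. Let $\delta_\theta=\E_1\theta-\E_0\theta$, $\delta_x=\E_1X-\E_0X$ and
$\tilde\delta=\delta_\theta-\Sigma_{\theta X}\Sigma_{XX}^{-1}\delta_x$.

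\begin{corollary}[\textbf{Bias and Variance Ordering}]\label{cor:more}
In the setting of Theorem~\ref{thm:main}, the asymptotic biases $\tau^*-\tau$ in
cases (a), (b) and (c) are
\[
\Delta_\theta^\top\delta_\theta+\Delta_X^\top\delta_x,\qquad
\Delta_\theta^\top\tilde\delta,\qquad
\beta_{\theta,T}^\top(I_q-\mathbf r_{\theta|x})\tilde\delta .
\]
With $h=K^\top\beta_{\theta,T}-T^{-1}(1,\dots,1)^\top$, the asymptotic variances
satisfy
\[
\Var(\tb)-\Var(\tc)=\frac2{n_1}\,h^\top\Omega h\ \ge\ 0 .
\]
\end{corollary}

\noindent This is also proved in Appendix~\ref{app:rest}. The biases are those
of Lemma~4.1 in GH, which builds on \citet{ham2024}. The inequality is their
Lemma~3.3, proved there for $T=d=q=1$. Its meaning is that DiD subtracts the
pre-treatment outcomes with equal weights, whereas matching on them in effect
uses the least squares weights $K^\top\beta_{\theta,T}$. Analysis of covariance
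improves on change scores in randomized trials for the same reason
\citep{frison1992}.

\section{Discussion}\label{sec:discussion}
\noindent The three variance formulas are instances of one formula:
$1/n_1+1/m$ times the variance left in the outcome after a regression on the
matched variables. Matching affects the first factor by discarding controls and
the second by enlarging the regression.

Our proof shares the limitations of the theorem. It relies on affine conditional
means, and it takes the accuracy of the matches as a hypothesis. That hypothesis
is a real restriction. Matching without replacement can be inconsistent when
controls are locally scarce \citep{savje2022}, and its bias can matter at the
$n^{-1/2}$ scale with four or more continuous variables \citep{jin2026}. By
Proposition~\ref{prop:sharp}, whether the theorem applies to a given algorithm
depends only on the scalar imbalance $G_n$.

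\appendix
\clearpage
\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\noindent We use Lyapunov's theorem in the following form
\citep[Theorem~27.3]{billingsley1995}. If, for each $n$, the variables
$\xi_{n1},\dots,\xi_{nn}$ are independent with mean zero, and if
$\sum_i\E\xi_{ni}^2\to1$ and $\sum_i\E\xi_{ni}^4\to0$, then
$\sum_i\xi_{ni}\xrightarrow{d}\mathcal N(0,1)$.

\begin{proof}
\textbf{Part 1: Removing the matched variables.}
Covariances in this part are taken within a group. By
Assumptions~\ref{as:errors} and~\ref{as:cov} they are the same in both groups.
Put
\[
\tilde\theta=\theta-\Sigma_{\theta X}\Sigma_{XX}^{-1}X,\qquad
\tilde Y=B\tilde\theta+\epsilon^\pre,\qquad
\eta=\tilde\theta-K\tilde Y .
\]
By~\eqref{eq:model}, $\tilde Y$ is $Y^\pre$ minus an affine function of $X$.
Both $\tilde\theta$ and $\tilde Y$ are uncorrelated with $X$, and their
variances are $\tilde\Sigma$ and $\Omega$. Also
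$\Cov(\eta,\tilde Y)=\tilde\Sigma B^\top-K\Omega=0$. Hence $\eta$ is
uncorrelated with $(X,Y^\pre)$, and
\begin{equation}\label{eq:update}
\Var_z(\eta)=\Cov(\eta,\tilde\theta)=\tilde\Sigma-KB\tilde\Sigma
=(I_q-\mathbf r_{\theta|x})\tilde\Sigma .
\end{equation}
Now $\theta-\tilde\theta$ is linear in $X$, and $\theta-\eta$ is affine in
$(X,Y^\pre)$. So in each case \eqref{eq:model} gives constants $\alpha,\gamma$
such that
\begin{equation}\label{eq:split}
D=\alpha+\tau Z+\gamma^\top W+U,\qquad
U=\begin{cases}
\Delta_\theta^\top\theta+\Delta_X^\top X+(\epsilon_T-\bar\epsilon)
  &\text{in case (a)},\\
\Delta_\theta^\top\tilde\theta+(\epsilon_T-\bar\epsilon)&\text{in case (b)},\\
\beta_{\theta,T}^\top\eta+\epsilon_T&\text{in case (c)}.
\end{cases}
\end{equation}
The last summand of $U$ is independent of $(\theta,X,W,Z)$. Its variance is
$\frac{T+1}{T}\sigma_E^2$ in cases (a) and (b), and $\sigma_E^2$ in case (c).
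Thus in both groups $\Var_z(U)=v$, the expression in braces in the theorem.

\medskip\noindent\textbf{Part 2: Conditional moments of the residual.}
We claim that $R=U-\E[U\mid Z]$ satisfies
\begin{equation}\label{eq:moments}
\E[R\mid W,Z]=0,\qquad \E_0[R^2\mid W]=v .
\end{equation}
In case (a) this is immediate, since $W=0$. In case (c),
Assumption~\ref{as:linear} makes $\E_z[\eta\mid W]$ an affine function of $W$.
Like $\eta$, this function is uncorrelated with $W$. It is therefore
uncorrelated with itself, and so constant. The same assumption makes
$\Var_0(\eta\mid W)=\Var_0(\theta\mid W)$ constant. Adding the independent last
summand of $U$, we see that $\E_z[U\mid W]$ and $\Var_0(U\mid W)$ are constant,
which gives~\eqref{eq:moments}. Case (b) is identical with $\tilde\theta$ in
place of $\eta$.

In particular, $\mu_0(w)=\alpha+\gamma^\top w+\E_0U$ and
$\tau^*=\tau+\E_1U-\E_0U$, so \eqref{eq:split} reads
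$D=\tau^*Z+\mu_0(W)+R$. Substituting into~\eqref{eq:estimator} gives
\begin{equation}\label{eq:key}
\hat\tau-\tau^*=G_n+\sum_{i=1}^n c_iR_i .
\end{equation}

\medskip\noindent\textbf{Part 3: The limit.}
Let $\F$ be generated by $(W_i,Z_i)_{i\ge1}$ and any auxiliary randomness used
in matching. Outside $A_n$, let $S$ consist of all controls, so that
$m\ge\min(n_1,n_0)$ always. Since $n_1/n\to p$, almost surely
$\max_i|c_i|=O(1/n)$. Given $\F$, the weights $c_i$ are constants and the $R_i$
are independent with mean zero. Also $\E_1R^2=v$ and $\E R^4<\infty$. By
\eqref{eq:moments} and the strong law of large numbers, almost surely
\begin{align}
\sum_{i=1}^n c_i^2\,\E[R_i^2\mid\F]
&=\frac1{n_1^2}\sum_{i=1}^n Z_i\,\E[R_i^2\mid W_i,Z_i]+\frac vm
=\frac{v+o(1)}{n_1}+\frac vm,\label{eq:second}\\
\sum_{i=1}^n c_i^4\,\E[R_i^4\mid\F]
&\le\max_i c_i^4\cdot\sum_{i=1}^n\E[R_i^4\mid W_i,Z_i]=O(n^{-3}).\notag
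\end{align}
As $s_n^2\ge v/n$ and $v>0$, the first sum is $s_n^2(1+o(1))$ and the second is
$o(s_n^4)$. By Lyapunov's theorem, the conditional characteristic function of
$\sum_i c_iR_i/s_n$ given $\F$ tends to $e^{-\lambda^2/2}$ almost surely.

Finally, $G_n/s_n$ and $A_n$ are $\F$-measurable, and
$\liminf\mathbb P(A_n)>0$. So \eqref{eq:key} and bounded convergence give, for
every real $\lambda$,
\begin{equation}\label{eq:cf}
\E\bigl[e^{\mathrm i\lambda(\hat\tau-\tau^*)/s_n}\mid A_n\bigr]
=e^{-\lambda^2/2}\,\E\bigl[e^{\mathrm i\lambda G_n/s_n}\mid A_n\bigr]+o(1).
\end{equation}
In case (a), $G_n=0$. In cases (b) and (c),
$G_n/s_n=\sqrt{n_1}\,G_n/\sqrt{2v}\xrightarrow{p}0$. The right-hand side thus
tends to $e^{-\lambda^2/2}$, which proves~\eqref{eq:meaning}.
\end{proof}

\section{Proofs of the Remaining Results in Section \ref{sec:general}}
\label{app:rest}

\subsection{Proof of Proposition \ref{prop:sharp}}
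\begin{proof}
Match quality played no part in the derivation of~\eqref{eq:cf}. Hence
\eqref{eq:meaning} holds if and only if
$\E[e^{\mathrm i\lambda G_n/s_n}\mid A_n]\to1$ for every $\lambda$. By the
continuity theorem, this is equivalent to $G_n/s_n\xrightarrow{p}0$, that is, to
close-to-perfect matching.

By~\eqref{eq:key}, $\E[\hat\tau\mid\F]=\tau^*+G_n$, and $\Var(\hat\tau\mid\F)$
is the middle expression in~\eqref{eq:second}. The mean of that expression given
$Z_1,\dots,Z_n$ is exactly $v/n_1+v/m=s_n^2$. The law of total variance now
gives the identity.
\end{proof}

\subsection{Proof of Corollary \ref{cor:more}}
\begin{proof}
Part~2 of Appendix~\ref{app:main} shows that $\tau^*-\tau=\E_1U-\E_0U$. The
three biases follow from~\eqref{eq:split}, because
$\E_1\tilde\theta-\E_0\tilde\theta=\tilde\delta$ and
$\eta=(I_q-\mathbf r_{\theta|x})\tilde\theta-K\epsilon^\pre$.

Let $U_b$ and $U_c$ denote $U$ in cases (b) and (c). Then
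\[
U_b=\beta_{\theta,T}^\top\tilde\theta+\epsilon_T
-T^{-1}(1,\dots,1)\tilde Y=U_c+h^\top\tilde Y .
\]
Within each group $U_c$ is uncorrelated with $\tilde Y$, so
$\Var_z(U_b)=\Var_z(U_c)+h^\top\Omega h$. Multiplying by $2/n_1$ gives the
stated difference.
\end{proof}

\end{document}
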